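\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ch}{\widehat{\mathcal{C}}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\onevec}{\boldsymbol{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{sp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Strongly Polynomial Number of Noisy Policy Evaluations Suffices\\ in Average Reward MDPs, with No Error Amplification}
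\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy-based reinforcement learning algorithm sees its environment through approximate policy evaluations. Performance bounds for such algorithms involve a condition number: a horizon, a mixing time, or the reciprocal of the smallest stationary probability. This number multiplies the evaluation error, the number of iterations, or both. We show that it can be removed from both at once. Consider any unichain average-reward MDP, with arbitrary unknown real rewards and transition probabilities, and suppose that $Q$-functions can be evaluated up to an adversarial error $\delta$. We give an algorithm that makes $\mathrm{poly}(|\S|,|\A|)\log(2/\eta)$ evaluations and returns a policy with expected loss at most $(2+\eta)\delta$. The number of evaluations depends neither on the numerical data of the MDP nor on $\delta$, and the constant $2$ is optimal. The result is information-theoretic, since the algorithm uses exponential computation between evaluations. Its inner loop can be run in polynomial time, and by itself attains the same error with a number of evaluations that is logarithmic in the condition number.
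\end{abstract}

\section{Introduction}

Policy-based methods in reinforcement learning (RL) divide the work between a critic, which estimates the value function of a given policy, and an actor, which uses the estimates to choose the next policy. The critic is never exact, because of sampling and function approximation. The theory of approximate policy iteration therefore asks two questions. If every evaluation has error at most $\delta$, how good a policy can the actor find? And how many evaluations does it need?

For discounted Markov decision processes (MDPs) with discount factor $\alpha$, the greedy actor has asymptotic loss at most $2\alpha\delta/(1-\alpha)^2$, and this is tight \cite{BT96}. Even when it is measured per time step, the loss diverges as $\alpha\to1$. Murthy, Moharrami and Srikant \cite{MMS23} obtained a bound that is meaningful for the average reward criterion. For the greedy actor it reads
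\begin{equation}\label{eq:mms}
J^*-J_{\mu_{k+1}}\le \frac{2\delta}{\gamma}+(1-\gamma)^k c_0,
\end{equation}
where $c_0$ depends on the initial condition and $\gamma$ is the smallest stationary probability of any state under any policy. The horizon has disappeared, but $1/\gamma$ has taken its place in both terms. This number is at least the number of states, is often exponentially larger, and is infinite as soon as one policy has a transient state. Other actors avoid amplifying the error, at the price of an iteration count that grows with a mixing time or a horizon \cite{Politex,SL12,WGKS22}.

It is natural to suspect that some condition number is unavoidable. A change of action at a rarely visited state may be essential in the end, and yet alter the average reward by much less than $\delta$. The critic then cannot tell that the average reward has gone up. The purpose of this paper is to show that the suspicion is false. In every unichain MDP, a loss of $3\delta$ can be reached with a number of evaluations that is polynomial in the numbers of states and actions and depends on nothing else.

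\subsection{Contributions}

Let $n$ and $m$ be the numbers of states and actions.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, is an actor that has expected loss at most $(2+\eta)\delta$ after $\mathrm{poly}(n,m)\log(2/\eta)$ evaluations, in every unichain MDP. No bound is assumed on rewards, relative values, mixing times or stationary probabilities, and the data need not be rational.
\item Its inner loop is a simple actor that we call centroid policy iteration. In the setting of \eqref{eq:mms}, it replaces the factor $1/\gamma$ in the error by $1$, and the factor $1/\gamma$ in the iteration count by $O(nm\log(2/\gamma))$ (Theorem~\ref{thm:centroid}).
\item The constant $2$ cannot be improved, and a number of evaluations nearly linear in $n$ is necessary (Proposition~\ref{prop:lower}).
\item We derive bounds for a single deterministic policy, for discounted MDPs, for weakly communicating MDPs, and for TD learning with function approximation. In the discounted case the loss is $O(\delta/(1-\alpha))$ and the number of evaluations does not depend on $\alpha$.
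\end{itemize}
The main theorem bounds the number of evaluations. It does not give a polynomial running time, and it does not make a single evaluation any cheaper.

\subsection{Related Work}

In discounted MDPs, one factor $1/(1-\alpha)$ can be removed from the error by conservative updates \cite{KL02}, non-stationary policies \cite{SL12} or confident updates \cite{WGKS22}. Their iteration bounds are polynomial in the horizon. In average reward MDPs, running an experts algorithm at each state \cite{EKM09,Politex} gives an expected loss of $O(\delta)$ for a randomly chosen iterate, after a number of iterations polynomial in the mixing time and in $1/\delta$. This is the closest earlier guarantee to ours, and our output has the same form. The linear rates known for policy mirror descent depend on mixing or distribution mismatch parameters \cite{LWL22,AE26}.

With exact data, policy iteration is strongly polynomial for a fixed discount factor \cite{Ye11} and exponential in general \cite{Fea10,ZY26}. Path-following interior point methods are not strongly polynomial on MDPs \cite{KV26}, while a strongly polynomial algorithm for linear programming has recently been announced \cite{SPLP26}. Such results do not apply here, because approximate evaluations do not determine the model.

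Several of our ingredients are borrowed. The inner loop follows the ``ellipsoid against hope'' idea of Papadimitriou and Roughgarden \cite{PR08}, and its output is an accuracy certificate in the sense of \cite{NOR10}. Jiang and Leyton-Brown \cite{JL15} replaced mixed strategies by pure ones in that method. Our version of their step uses a form of the line theorem of \cite{DTLSB19}. The outer loop is a halving algorithm \cite{Lit88} over sign patterns of polynomials, a device used for query bounds by Grigoriev \cite{Gri00}. It chooses its queries with Condorcet winning sets \cite{ELS15}. What we add is a measure of progress that remains observable under noise at every scale, and a way to turn such a measure into a strongly polynomial bound.

\section{Model and Preliminaries}

\subsection{Average Reward Formulation}

An MDP consists of a state space $\S=\{1,\dots,n\}$, an action space $\A$ of size $m\ge2$, a kernel $\P(s'|s,a)$ and rewards $r(s,a)\in\R$. Policies $\mu$ are stationary and may be randomized. We reserve the letter $\sigma$ for deterministic policies. The policy that plays $a$ at $s$ and agrees with $\mu$ elsewhere is written $\mu[s\to a]$.

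\begin{assumption}\label{ass:uni}
Every deterministic policy induces a Markov chain with a single recurrent class.
\end{assumption}

This assumption is in force unless we say otherwise. It allows transient states and periodicity, so it is weaker than the assumption in \cite{MMS23}. It extends to randomized policies, since a set that is closed under $\mu$ is closed under every deterministic policy in the support of $\mu$.

Each policy therefore has a unique stationary distribution $\pi_\mu$, an average reward $J_\mu$, and a relative value function $h_\mu$. The latter is unique up to a constant and solves $J_\mu\onevec+h_\mu=r_\mu+\P_\mu h_\mu$. Let $J^*=\max_\mu J_\mu$, and define
\[
Q_\mu(s,a)=r(s,a)-J_\mu+\sum_{s'}\P(s'|s,a)h_\mu(s'),\qquad A_\mu(s,a)=Q_\mu(s,a)-h_\mu(s).
\]
Since $h_\mu(s)=\sum_a\mu(a|s)Q_\mu(s,a)$, the advantage function $A_\mu$ is determined by $Q_\mu$.

The actor knows only $\S$, $\A$ and a number $\delta>0$. It learns about the MDP through the following operation.

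\begin{definition}\label{def:eval}
An \emph{evaluation} of $\mu$ returns a vector $\Qh$ with $\|\Qh-Q_\mu-c\onevec\|_\infty\le\delta$ for some constant $c$. The error and the constant may be chosen by an adversary who sees the whole history.
\end{definition}

From an evaluation we form $\Ah_\mu(s,a)=\Qh(s,a)-\sum_b\mu(b|s)\Qh(s,b)$. Then
\begin{equation}\label{eq:err}
\|\Ah_\mu-A_\mu\|_\infty\le2\delta,\qquad \sum_a\mu(a|s)\Ah_\mu(s,a)=0\quad\text{for all } s.
\end{equation}
A deterministic policy is evaluated at most once, and its estimate is reused afterwards.

Let $\Delta$ be the probability simplex on $\S\times\A$ and let $d=nm-1$ be its dimension. All volumes are $d$-dimensional. The occupancy measure of $\mu$ is the point $x_\mu\in\Delta$ with $x_\mu(s,a)=\pi_\mu(s)\mu(a|s)$, and $x^*$ is the occupancy measure of an optimal policy. Conversely, any strictly positive $x\in\Delta$ defines a policy $\mu_x(a|s)=x(s,a)/\sum_bx(s,b)$, whether or not $x$ is an occupancy measure.

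\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item $x_\nu\cdot A_\mu=J_\nu-J_\mu$ for all policies $\mu,\nu$. In particular, $x^*\cdot A_\mu=J^*-J_\mu\ge0$.
\item $x\cdot\Ah_{\mu_x}=0$ for every strictly positive $x\in\Delta$.
\item Given $x\in\Delta$ and an evaluated policy $\mu$, at most $nm$ further evaluations produce a deterministic policy $\sigma$ with $x\cdot\Ah_\sigma\le x\cdot\Ah_\mu+4n\delta$.
\end{enumerate}
\end{lemma}

All proofs are in the appendix.

\subsection{Relationship to Discounted MDPs}\label{sec:disc}

Discounted MDPs are a special case. Given $\alpha\in[0,1)$, replace the kernel by $\alpha\P(s'|s,a)+(1-\alpha)/n$. The new MDP satisfies Assumption~\ref{ass:uni}. The discounted value function $J^\alpha_\mu$ solves its Bellman equation with average reward $\frac{1-\alpha}{n}\sum_sJ^\alpha_\mu(s)$. Hence the two MDPs have the same $Q$-functions, up to a constant, and the same advantage functions.

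The free constant in Definition~\ref{def:eval} is a real obstacle. In a discounted MDP, switching to an action with advantage $\theta>0$ at $s$ raises the value of $s$ by at least $\theta$. An evaluation with $c=0$ detects this once $\theta>2\delta$. The same switch raises the average reward only by $\theta$ times the new stationary probability of $s$, and relative values have no absolute level to compare. We therefore need a different measure of progress.

\section{Approximate Policy Iteration Without a Condition Number}

We measure progress by what has been learned about $x^*$. By Lemma~\ref{lem:basic}(a), each evaluation gives a half-space that contains $x^*$, up to the evaluation error. By Lemma~\ref{lem:basic}(b), we can make the boundary of this half-space pass through any interior point of $\Delta$.

\subsection{Centroid Policy Iteration}

\begin{algorithm}[H]
\caption{Centroid Policy Iteration}\label{alg:centroid}
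\begin{algorithmic}
\State Require a $d$-dimensional polytope $\C\subseteq\Delta$ and $T\ge1$. Set $\C_0=\C$.
\For{$k=1,\dots,T$}
\State 1. Let $x_k$ be the centroid of $\C_{k-1}$ and let $\mu_k=\mu_{x_k}$. \Comment{Policy update}
\State 2. Evaluate $\mu_k$ and set $\C_k=\{x\in\C_{k-1}:x\cdot\Ah_{\mu_k}\ge0\}$. \Comment{Policy evaluation}
\EndFor
\State Find a probability vector $\lambda$ attaining $v=\min_\lambda\max_{x\in\C}\sum_k\lambda_k\,x\cdot\Ah_{\mu_k}$.
\State Output $\mu_k$ with probability $\lambda_k$.
\end{algorithmic}
\end{algorithm}

We write $\mu_{\rm out}$ for the output, so that $\E[J_{\mu_{\rm out}}]=\sum_k\lambda_kJ_{\mu_k}$.

\begin{lemma}\label{lem:vol}
Suppose that $x^*\in\C$. Then Algorithm~\ref{alg:centroid} satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item $\E[J^*-J_{\mu_{\rm out}}]\le v+2\delta$.
\item If $v>0$, then for every $K\ge0$ the set $G_K=\{x\in\C:x\cdot\Ah_{\mu_k}\ge-K\text{ for all }k\}$ satisfies
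\[
\vol G_K\le(1+K/v)^d\,e^{-T/3}\vol\C .
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:centroid}
Let $K_0=\max_\mu\|A_\mu\|_\infty$. Algorithm~\ref{alg:centroid} with $\C=\Delta$ satisfies
\[
\E[J^*-J_{\mu_{\rm out}}]\le\underbrace{2\delta}_{\text{approximation error}}+\underbrace{2(K_0+2\delta)\,e^{-T/(3nm)}}_{\text{initial condition error}} .
\]
If the rewards lie in $[0,1]$ and all stationary probabilities are at least $\gamma$, then $K_0\le1/\gamma$.
\end{theorem}

\textbf{Interpretation of the Bound:} Compare this with \eqref{eq:mms}. The evaluation error is no longer divided by $\gamma$, and the rate of convergence no longer involves $\gamma$. The algorithm needs to know neither $\gamma$ nor $\delta$. The proof uses the centroid only to ensure that each cut removes a constant fraction of the volume. The approximate centroids of \cite{BV04} do this in randomized polynomial time, with a larger constant in place of $3$. The vector $\lambda$ is found by linear programming.

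\subsection{Removing the Last Logarithm}

Reaching a loss of $3\delta$ with Theorem~\ref{thm:centroid} takes about $nm\log(K_0/\delta)$ evaluations, which is not bounded in terms of $n$ and $m$. To remove the logarithm we restart the search from a small polytope containing $x^*$. For a set $B$ of deterministic policies, define
\[
\C(B)=\{x\in\Delta:x\cdot A_\sigma\ge-\delta\ \ \forall\sigma\in B\},\qquad
\Ch(B)=\{x\in\Delta:x\cdot\Ah_\sigma\ge-3\delta\ \ \forall\sigma\in B\}.
\]
Let $\Phi(B)$ be the largest volume of a simplex contained in $\C(B)$. This is our measure of progress. It depends only on the MDP and $\delta$, and not on the adversary. The actor cannot compute it, but can estimate it within a factor that does not depend on the MDP.

\begin{lemma}\label{lem:observe}
The polytope $\Ch(B)$ contains $x^*$, and $0<\Phi(B)\le\vol\Ch(B)\le(5d)^d\,\Phi(B)$.
\end{lemma}

Fix $\eta\in(0,1]$ and set
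\[
T=\left\lceil3d\,\ln\!\Big((d+1)\Big(1+\frac{4n+3}{\eta}\Big)\Big)\right\rceil .
\]
A run of this length either solves the problem or shrinks the polytope.

\begin{lemma}\label{lem:cut}
Run Algorithm~\ref{alg:centroid} on $\Ch(B)$ for $T$ steps. If $v>\eta\delta$, then at most $nm$ further evaluations produce a deterministic policy $\sigma$ with $\vol\Ch(B\cup\{\sigma\})\le(1-e^{-2})\vol\Ch(B)$.
\end{lemma}

Repeating this step could still take long, because the volume may have to fall by an arbitrarily large factor. We use it only to make comparisons. Call a set of at most $2d$ deterministic policies a \emph{candidate}. An MDP and a value of $\delta$ determine a \emph{ranking} of the candidates, in which smaller $\Phi$ comes first and ties are broken by a fixed order. Let $\mathcal R$ be the set of all rankings that arise from some unichain MDP on $(\S,\A)$ and some $\delta>0$. It depends only on $n$ and $m$, so the actor knows it. Although the number of candidates is exponential, a ranking can be specified with polynomially many bits.

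\begin{lemma}\label{lem:count}
$\log_2|\mathcal R|=O(nd^3)$.
\end{lemma}

We regard the rankings that have not yet been ruled out as voters. The next lemma is known \cite{ELS15}; the appendix includes its short proof.

\begin{lemma}\label{lem:committee}
For every nonempty set $R$ of total orders on a finite nonempty set $X$, there is a \emph{committee} $W\subseteq X$ with $|W|\le1+\log_2|X|$ such that each $u\in X$ is strictly ahead of all members of $W$ in at most half of the orders in $R$.
\end{lemma}

Each round of the algorithm starts from a committee and, unless it finishes, constructs a candidate that truly beats every member. Its margin of victory is immaterial: at least half of the remaining rankings are refuted. Let $c_1\ge1$ be the absolute constant in the quantitative Helly theorem, stated as (F2) in the appendix, and set $L=\lceil e^2d\ln(5c_1^2d^3)\rceil$.

\begin{algorithm}[H]
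\caption{Committee Policy Iteration}\label{alg:main}
\begin{algorithmic}
\State Require $\delta>0$ and $\eta\in(0,1]$. Set $R=\mathcal R$.
\Loop
\State 1. Choose a committee $W$ for $R$. Let $B$ be the union of its members and evaluate all $\sigma\in B$.
\State 2. Repeat $L$ times:
\State \hspace{7mm} Run Algorithm~\ref{alg:centroid} on $\Ch(B)$ for $T$ steps. If $v\le\eta\delta$, stop and return its output.
\State \hspace{7mm} Otherwise add to $B$ the policy given by Lemma~\ref{lem:cut}.
\State 3. Choose a candidate $B'\subseteq B$ that minimizes $\vol\Ch(B')$.
\State 4. Keep in $R$ only the rankings in which $B'$ is strictly ahead of all members of $W$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Performance Bounds}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every MDP satisfying Assumption~\ref{ass:uni}, every $\delta>0$ and every $\eta\in(0,1]$, Algorithm~\ref{alg:main} stops after at most
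\[
N=O\big(n^7m^5\log(nm)\log(nm/\eta)\big)
\]
evaluations, where the implied constant is absolute. Its output satisfies
\[
\E[J^*-J_{\mu_{\rm out}}]\le(2+\eta)\,\delta .
\]
The expectation is only over the final draw from $\lambda$, and the bound holds for every admissible sequence of evaluation errors.
\end{theorem}

\textbf{Interpretation of the Bound:} With $\eta=1$, the loss is $3\delta$ and $N$ depends on $n$ and $m$ alone. Making transitions rarer, rewards larger or the critic more accurate does not increase $N$. We have not tried to optimize the exponents. The exponential cost in computation comes from handling the rankings and the candidates.

Neither the loss $2\delta$ nor a polynomial dependence on $n$ can be avoided.

\begin{proposition}\label{prop:lower}
The following hold for every actor, deterministic or randomized.
\begin{enumerate}[label=(\alph*)]
\item On some MDP with one state, the expected loss is at least $2\delta(1-1/m)$, however many evaluations are made.
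\item Let $\delta\le1$ and $\ell=\lceil\log_m(24n^3/\delta)\rceil$. If fewer than $\lfloor(n-1)/\ell\rfloor$ evaluations are made, then the expected loss exceeds $1/4$ on some unichain MDP with rewards in $[0,1]$.
\end{enumerate}
\end{proposition}

\section{Application to Reinforcement Learning}

\subsection{Performance Bounds for RL Algorithms}

Throughout this section, $N$ is the bound of Theorem~\ref{thm:main}. Average-reward critics normally estimate $J_\mu$ together with $Q_\mu$. This removes the need for a random output.

\begin{corollary}[A single policy]\label{cor:single}
If each evaluation also returns $J_\mu$ up to an error $\delta$, then $N$ evaluations suffice to find a deterministic policy $\sigma$ with $J^*-J_\sigma\le(6+\eta)\delta$.
\end{corollary}

\begin{corollary}[Discounted reward]\label{cor:disc}
Consider any MDP and any $\alpha\in[0,1)$. If discounted $Q$-functions can be evaluated up to an error $\delta$ in the sup norm, then $N$ evaluations suffice to find a deterministic policy $\sigma$ with
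\[
\|J^\alpha_*-J^\alpha_\sigma\|_\infty\le\frac{(4+\eta)\delta}{1-\alpha}.
\]
\end{corollary}

In \cite{MMS23}, irreducibility is enforced by playing a uniformly random action with a small probability $\varepsilon$. This can make $\gamma$ as small as a high power of $\varepsilon$. In our bound the size of $\varepsilon$ has no effect on the number of evaluations. Write $\spn(f)=\max f-\min f$.

\begin{corollary}[Weakly communicating MDPs]\label{cor:wc}
Consider a weakly communicating MDP, not necessarily unichain, and let $(J^*,h^*)$ solve its optimality equation. Suppose that some positive $H\ge\spn(r)+\spn(h^*)$ is known. Then $N$ evaluations, all of policies with full support, give $\E[J^*-J_{\mu_{\rm out}}]\le(2+2\eta)\delta$, however large $H$ is.
\end{corollary}

Finally, we use the description of TD learning with linear function approximation from \cite[Section 4.1]{MMS23}, which rests on \cite{ZZM21}. The error of the critic is at most a function approximation error $\overline\delta_0$ plus a random term of mean at most $C/\sqrt\tau$, where $\tau$ is the length of the trajectory.

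\begin{corollary}[TD learning]\label{cor:td}
Fix a normalization of $Q_\mu$. Suppose that for every policy, independent runs of the critic return estimates $\widetilde Q$ with $\E\big[(\|\widetilde Q-Q_\mu\|_\infty-\overline\delta_0)^+\big]\le C/\sqrt\tau$, where $\overline\delta_0$ and $C>0$ are known. Let $\beta\in(0,1)$. After at most $N\lceil8\ln(N/\beta)\rceil$ runs, with probability at least $1-\beta$,
\[
J^*-\sum_k\lambda_kJ_{\mu_k}\le(2+\eta)\Big(\overline\delta_0+\frac{4C}{\sqrt\tau}\Big).
\]
\end{corollary}

\begin{remark}
Two points should be kept in mind.
\begin{itemize}
\item The constant $C$ depends on how well the evaluated policies mix and explore. Our results locate all dependence on conditioning in the critic. They do not remove it from the sample complexity.
\item If the critic needs every action to have positive probability, Corollary~\ref{cor:td} can be applied to the transformed MDP in the proof of Corollary~\ref{cor:wc}.
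\end{itemize}
\end{remark}

\subsection[Comparison with earlier bounds]{Comparison with \cite{MMS23,Politex}}

The bounds in \cite{MMS23} for greedy, softmax and mirror descent updates contain the term $\frac2\gamma(\overline\delta_0+C/\sqrt\tau)$. For rewards in $[0,1]$, they are informative only when the features approximate the $Q$-functions to within $\gamma/2\le1/(2n)$. Corollary~\ref{cor:td} is informative for a constant approximation error. \textsc{Politex} \cite{Politex} shares this property, but its iteration bound is polynomial in the mixing time and the inverse accuracy. Theorem~\ref{thm:centroid} makes the dependence on conditioning and accuracy logarithmic, and Theorem~\ref{thm:main} removes it.

The earlier actors have an advantage that ours lack. They update each state separately, so they can be run with function approximation on very large state spaces. Ours work in dimension $nm$. Proposition~\ref{prop:lower}(b) shows that a bound with no condition number must depend on $n$.

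\section{Conclusions}

Approximate policy evaluations contain enough information to optimize any unichain average reward MDP to essentially the best possible accuracy, and a strongly polynomial number of them is enough. The condition numbers in earlier bounds are therefore properties of particular actors. Two questions remain open. The first is whether an actor running in polynomial time can match Theorem~\ref{thm:main}. The second is the true number of evaluations, which lies between nearly linear in $n$ and the polynomial given here.

\newpage
\section{Appendix}

\subsection{Results Used from the Literature}

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Gr\"unbaum's inequality} \cite{Gru60}. A closed half-space that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.
\item \emph{Quantitative Helly theorem} \cite{Nas16}. There is an absolute constant $c_1\ge1$ with the following property. If finitely many closed half-spaces of $\R^d$ intersect in a set of volume $V\in(0,\infty)$, then some $2d$ or fewer of them intersect in a set of volume at most $(c_1d)^{2d}V$.
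\item \emph{Sign patterns} \cite{War68,GJ95}. A list of $q\ge p$ real polynomials of degree at most $D\ge1$ in $p$ variables takes at most $(8eDq/p)^p$ sign patterns in $\{-,0,+\}^q$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:basic}}

(a) Multiply $A_\mu(s,a)=r(s,a)-J_\mu+\sum_{s'}\P(s'|s,a)h_\mu(s')-h_\mu(s)$ by $x_\nu(s,a)$ and sum. The rewards sum to $J_\nu$. The terms in $h_\mu$ cancel because $\pi_\nu$ is stationary.

(b) At each state, $x(s,\cdot)$ is proportional to $\mu_x(\cdot|s)$. Apply \eqref{eq:err}.

(c) Normalize $h_\mu(1)=0$ and put $z_\mu=(J_\mu,h_\mu(2),\dots,h_\mu(n))$. The Bellman equation becomes
\begin{equation}\label{eq:poisson}
M_\mu z_\mu=r_\mu,
\end{equation}
where $M_\mu$ is $I-\P_\mu$ with its first column replaced by $\onevec$. Let $Z_\mu=\det M_\mu$.

We first check that $Z_\mu\neq0$. Suppose that $J\onevec+(I-\P_\mu)h=0$ and $h(1)=0$. Multiplying by $\pi_\mu$ gives $J=0$. Then $h=\P_\mu h$, so $h$ is constant by the unichain property, and hence $h=0$. Since the set of policies is connected, $Z_\mu$ has the same sign for all $\mu$.

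Fix $s$. Row $s$ of $(M_\mu,r_\mu)$ is the $\mu(\cdot|s)$-average of the corresponding rows for the policies $\mu[s\to a]$, and all other rows coincide. A determinant is linear in each row, so Cramer's rule gives
\[
Z_\mu=\sum_a\mu(a|s)Z_{\mu[s\to a]},\qquad Z_\mu z_\mu=\sum_a\mu(a|s)Z_{\mu[s\to a]}\,z_{\mu[s\to a]} .
\]
Thus $z_\mu$ is a convex combination of the vectors $z_{\mu[s\to a]}$. The map from $z_\mu$ to $A_\mu$ is affine and is the same for all policies. Therefore $\min_ax\cdot A_{\mu[s\to a]}\le x\cdot A_\mu$, and by \eqref{eq:err},
\[
\min_a\,x\cdot\Ah_{\mu[s\to a]}\le x\cdot\Ah_\mu+4\delta .
\]
Evaluate these $m$ policies and replace $\mu$ by a minimizer. Doing this for $s=1,\dots,n$ gives $\sigma$. \qed

\subsection{Proofs of Lemma \ref{lem:vol} and Theorem \ref{thm:centroid}}

Each $x_k$ lies in the relative interior of $\C_{k-1}$, and $x_k\cdot\Ah_{\mu_k}=0$. By induction, every $\C_k$ is $d$-dimensional and every $x_k$ is strictly positive. The algorithm is therefore well defined.

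\begin{proof}[Proof of Lemma \ref{lem:vol}]
(a) By Lemma~\ref{lem:basic}(a), \eqref{eq:err} and $x^*\in\C$,
\[
J^*-\sum_k\lambda_kJ_{\mu_k}=\sum_k\lambda_k\,x^*\cdot A_{\mu_k}\le\sum_k\lambda_k\,x^*\cdot\Ah_{\mu_k}+2\delta\le v+2\delta .
\]
(b) By the minimax theorem, some $x^\circ\in\C$ has $x^\circ\cdot\Ah_{\mu_k}\ge v>0$ for all $k$. So the function $x\mapsto x\cdot\Ah_{\mu_k}$ is not constant on $\Delta$, and it vanishes at the centroid $x_k$. By (F1), each step removes at least a fraction $1/e$ of the volume. Hence
\[
\vol\C_T\le(1-1/e)^T\vol\C\le e^{-T/3}\vol\C .
\]
Let $\kappa=v/(v+K)$. For $x\in G_K$ and every $k$,
\[
\big((1-\kappa)x^\circ+\kappa x\big)\cdot\Ah_{\mu_k}\ge(1-\kappa)v-\kappa K=0 .
\]
Thus $(1-\kappa)x^\circ+\kappa G_K\subseteq\C_T$, which gives $\kappa^d\vol G_K\le\vol\C_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:centroid}]
Let $K=K_0+2\delta$. Then $G_K=\Delta$ and $v\le K$. If $v>0$, Lemma~\ref{lem:vol}(b) gives $1\le(2K/v)^de^{-T/3}$. In all cases, therefore, $v\le2Ke^{-T/(3d)}\le2Ke^{-T/(3nm)}$. Now apply Lemma~\ref{lem:vol}(a).

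For the last claim, let $\nu=\mu[s\to a]$. The $\mu$-average of $A_\mu$ vanishes at every state, so Lemma~\ref{lem:basic}(a) reads $\pi_\nu(s)A_\mu(s,a)=J_\nu-J_\mu\in[-1,1]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We prove the four lemmas and then combine them.

\begin{proof}[Proof of Lemma \ref{lem:observe}]
We have $x^*\cdot A_\sigma\ge0>-\delta$ for all $\sigma$. So $\C(B)$ contains all points of $\Delta$ close enough to $x^*$, and $\Phi(B)>0$. By \eqref{eq:err}, $\C(B)\subseteq\Ch(B)$. This proves everything except the last inequality.

If $x\in\Ch(B)$, then $x\cdot A_\sigma\ge-5\delta$ for $\sigma\in B$. Consequently
\[
\tfrac45x^*+\tfrac15\Ch(B)\subseteq\C(B),\qquad\text{and so}\qquad\vol\Ch(B)\le5^d\vol\C(B).
\]
Next take a simplex of largest volume in $\C(B)$, with barycentric coordinates $\xi_0,\dots,\xi_d$. Replacing its $i$th vertex by $x\in\C(B)$ multiplies its volume by $|\xi_i(x)|$, so $\xi_i(x)\le1$. The set $\{\xi_i\le1\text{ for all }i\}$ is a copy of the simplex scaled by $-d$, because the numbers $1-\xi_i$ are nonnegative and sum to $d$. Hence $\vol\C(B)\le d^d\Phi(B)$.
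\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Write $\C=\Ch(B)$, and let $x_1$ be its centroid. Put $K=(4n+3)\delta$ and $\rho=1/(d+1)$. Since $v>\eta\delta$, Lemma~\ref{lem:vol}(b) and the choice of $T$ give
\[
\vol G_K<\Big(1+\frac{4n+3}{\eta}\Big)^de^{-T/3}\vol\C\le\rho^d\vol\C .
\]
So $G_K$ does not contain $(1-\rho)x_1+\rho\,\C$. That is, there are $u\in\C$ and $k\le T$ such that $y=(1-\rho)x_1+\rho u$ satisfies $y\cdot\Ah_{\mu_k}<-K$. They can be found by linear programming, with no evaluations. Lemma~\ref{lem:basic}(c) now gives a deterministic $\sigma$ with $y\cdot\Ah_\sigma<-3\delta$.

Let $F=\{x\in\C:x\cdot\Ah_\sigma\le x_1\cdot\Ah_\sigma\}$. By (F1), $\vol F\ge e^{-1}\vol\C$; this is trivially true if $x\cdot\Ah_\sigma$ is constant on $\C$. The set $(1-\rho)F+\rho u$ lies in $\C$, and each of its points $x$ satisfies $x\cdot\Ah_\sigma\le y\cdot\Ah_\sigma<-3\delta$. It is therefore disjoint from $\Ch(B\cup\{\sigma\})$. Its volume is $(1-\rho)^d\vol F\ge e^{-2}\vol\C$.
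\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Regard the entries of $\P$ and $r$, together with $\delta$, as $p=nm(n+1)+1=O(nd)$ real variables. We list polynomials in these variables whose signs determine the ranking.

By \eqref{eq:poisson} and Cramer's rule, the entries of $a_\sigma=Z_\sigma^2(A_\sigma+\delta\onevec)$ are polynomials of degree $O(n)$. In a unichain MDP we have $Z_\sigma^2>0$. So for a candidate $B$, the polytope $\C(B)$ is given by the equation $\onevec\cdot x=1$ and at most $3d+1$ inequalities: $x\ge0$, and $a_\sigma\cdot x\ge0$ for $\sigma\in B$.

Every vertex of $\C(B)$ is the unique solution of a system formed by $\onevec\cdot x=1$ and $d$ of these inequalities taken with equality. There are at most $2^{3d+1}$ such systems. For each one, list its determinant and the Cramer numerators of the slacks of all the inequalities. These polynomials have degree $O(nd)$. Their signs determine whether the system defines a vertex.

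The volume of a simplex with vertices $y_0,\dots,y_d\in\Delta$ is $|\det(y_0,\dots,y_d)|\vol\Delta$. This is convex in each $y_i$, so $\Phi(B)$ is attained at $d+1$ vertices of $\C(B)$. There are $2^{O(d^2)}$ ways to choose $d+1$ of the above systems. For each choice, the squared volume is a rational function of degree $O(nd^2)$ whose denominator is a square.

The number of candidates is at most $(m^n+1)^{2d}=2^{O(d^2)}$, since $n\log_2m\le nm\le2d$. Thus there are $2^{O(d^2)}$ of these rational functions in all. For each pair $f/g$ and $f'/g'$ of them, add $fg'-f'g$ to the list.

The signs of the listed polynomials determine which simplices are spanned by vertices of each $\C(B)$, and how the volumes of any two such simplices compare. Hence they determine the ranking. The list has $2^{O(d^2)}$ polynomials of degree $O(nd^2)$. By (F3), $\log_2|\mathcal R|=O(pd^2)=O(nd^3)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:committee}]
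Say that $w$ \emph{blocks} $u$ if at most half of the orders put $u$ strictly ahead of $w$. Every element blocks itself, and of any two distinct elements at least one blocks the other. By averaging, every nonempty $Y\subseteq X$ has an element that blocks more than half of $Y$. Start with $Y=X$, add such an element to $W$, and delete from $Y$ everything it blocks. After at most $1+\log_2|X|$ steps $Y$ is empty. Every $u\in X$ is then blocked by a member of $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call the ranking determined by the actual MDP and $\delta$ the true ranking. It belongs to $\mathcal R$. We claim that it is never deleted.

Consider a round that reaches Step 3, and let $w\in W$. After Step 1 we have $w\subseteq B$, so Lemma~\ref{lem:observe} gives $\vol\Ch(B)\le\vol\Ch(w)\le(5d)^d\Phi(w)$. By Lemma~\ref{lem:cut}, Step 2 multiplies this volume by at most $(1-e^{-2})^L<e^{-L/e^2}$.

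Apply (F2) to the half-spaces that define the final $\Ch(B)$ within the affine hull of $\Delta$. The selected half-spaces involve at most $2d$ policies, and intersecting with $\Delta$ can only lower the volume. So the candidate in Step 3 satisfies $\vol\Ch(B')\le(c_1d)^{2d}\vol\Ch(B)$. Using Lemma~\ref{lem:observe} again, and then the choice of $L$,
\[
\Phi(B')\le\vol\Ch(B')<(c_1d)^{2d}\,e^{-L/e^2}\,(5d)^d\,\Phi(w)\le\Phi(w).
\]
Thus $B'$ is strictly ahead of every $w\in W$ in the true ranking, which proves the claim.

By Lemma~\ref{lem:committee}, Step 4 deletes at least half of $R$. Since $R$ never becomes empty, the algorithm stops within $1+\log_2|\mathcal R|=O(nd^3)$ rounds.

A committee has $O(dn\log m)$ members, so Step 1 makes $O(d^2n\log m)$ evaluations. Step 2 makes at most $L(T+nm)=O\big(d^2\log(nm)\log(nm/\eta)\big)$. Multiplying by the number of rounds and using $d<nm$ gives the bound on $N$.

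When the algorithm stops, $v\le\eta\delta$ on a polytope $\Ch(B)$ that contains $x^*$. Lemma~\ref{lem:vol}(a) completes the proof.
\end{proof}

For later use we record a slightly stronger conclusion. Any $x\in\Delta$ with $x\cdot A_\sigma\ge0$ for all $\sigma$ lies in every $\Ch(B)$. For each such $x$, the output therefore satisfies
\begin{equation}\label{eq:cert}
\sum_k\lambda_k\,x\cdot A_{\mu_k}\le(2+\eta)\delta .
\end{equation}

\paragraph{Comment on the Proof Technique:} Halving is never applied to the answers of the critic. These are real numbers of unbounded size, and the adversary has some control over them. It is applied to comparisons of $\Phi$, which are exact statements about the MDP. Noisy data can certify such statements because $x^*$ satisfies every true constraint with slack at least $\delta$. This turns an additive error in the advantages into a multiplicative error in the volume.

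\subsection{Proof of Proposition \ref{prop:lower}}

(a) Give reward $2\delta$ to one uniformly random action and reward $0$ to the others. Then $Q_\mu$ equals $r$ up to a constant, so $\Qh=0$ is always an admissible answer. The output is independent of the good action, and its expected reward is $2\delta/m$.

(b) Let $b=\lfloor(n-1)/\ell\rfloor$; we may assume $b\ge1$. Draw $w_1,\dots,w_{n-1}\in\A$ independently and uniformly. At a state $i<n$ the reward is $0$, action $w_i$ leads to $i+1$, and all other actions lead to $1$. At state $n$ the reward is $1$, and the chain moves to $1$ with probability $1/n$ and otherwise stays. State $1$ is reached from everywhere under every policy, so the MDP is unichain. Following $w$ shows that $J^*\ge n/(2n-1)>1/2$.

For a policy $\mu$, let $q_i=\prod_{j=i}^{n-1}\mu(w_j|j)$, with $q_n=1$. By the renewal reward theorem, $J_\mu\le nq_1$. Normalize $h_\mu(1)=0$. Then $Q_\mu(s,a)=U(s,a)-J_\mu\,t(s,a)$, where $U$ and $t\le2n$ are the expected reward and the expected time until the next visit to state $1$. Explicitly, $U(n,a)=n$, and $U(i,a)=nq_{i+1}\mathbf 1\{a=w_i\}$ for $i<n$.

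For $k\le b$, let block $k$ consist of the states $n-k\ell,\dots,n-(k-1)\ell-1$. Consider a simulated run in which the $k$th evaluation is answered by $U$ on state $n$ and on blocks $1,\dots,k$, and by $0$ elsewhere. Given the policy, this answer depends on $w$ only through these blocks. So the $k$th policy is independent of block $k$, and the product $\zeta_k$ of its probabilities $\mu(w_j|j)$ over that block has mean $m^{-\ell}\le\delta/(24n^3)$.

The error of the $k$th answer is at most $n\zeta_k+2n\cdot n\zeta_k\le3n^2\zeta_k$. By Markov's inequality, it exceeds $\delta$ with probability at most $1/(8n)$. Let the real critic give the simulated answer when it is admissible, and the exact answer otherwise. The real and simulated runs then agree with probability at least $7/8$.

With fewer than $b$ evaluations, the simulated output is independent of block $b$. Its expected average reward is therefore at most $nm^{-\ell}\le1/24$. The real output has expected average reward at most $1/24+1/8<1/4$. Hence the expected loss exceeds $1/4$ for some $w$. \qed

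\subsection{Proofs from Section 4}

\begin{proof}[Proof of Corollary \ref{cor:single}]
Among the policies $\mu_k$ of the last run, choose one with the largest estimated average reward and call it $\mu$. Then $J_\mu\ge\max_kJ_{\mu_k}-2\delta\ge J^*-(4+\eta)\delta$. Let $\sigma$ be greedy for $\Ah_\mu$. By \eqref{eq:err}, $\Ah_\mu(s,\sigma(s))\ge0$, and so $A_\mu(s,\sigma(s))\ge-2\delta$ for all $s$. Lemma~\ref{lem:basic}(a) gives $J_\sigma\ge J_\mu-2\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:disc}]
Run Algorithm~\ref{alg:main} on the MDP of Section~\ref{sec:disc}. Let $x^s\in\Delta$ be the normalized discounted occupancy measure of an optimal policy started at $s$. The discounted performance difference identity \cite{KL02} states that $x^s\cdot A_\mu=(1-\alpha)(J^\alpha_*(s)-J^\alpha_\mu(s))$, which is nonnegative. Let $Q^\alpha_\mu$ be the discounted $Q$-function and put $V(s)=\max_{k,a}Q^\alpha_{\mu_k}(s,a)$. Then $V\ge J^\alpha_{\mu_k}$ for all $k$, and \eqref{eq:cert} gives
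\[
J^\alpha_*(s)\le V(s)+\frac{(2+\eta)\delta}{1-\alpha}\qquad\text{for all } s.
\]
At each $s$, choose the pair $(k,a)$ with the largest estimate of $Q^\alpha_{\mu_k}(s,a)$, and set $\sigma(s)=a$. Then
\[
r(s,a)+\alpha\sum_{s'}\P(s'|s,a)V(s')\ge Q^\alpha_{\mu_k}(s,a)\ge V(s)-2\delta .
\]
Iterating this inequality gives $J^\alpha_\sigma\ge V-\frac{2\delta}{1-\alpha}\onevec$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wc}]
Let $\varepsilon=\min\{1,\eta\delta/H\}$. Form the MDP in which the chosen action is replaced by a uniformly random one with probability $\varepsilon$. A policy $\mu$ of the new MDP has the same chain and rewards as the policy $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon/m$ of the original one. In a weakly communicating MDP, a policy with full support has a single recurrent class. So the new MDP is unichain.

The $Q$-function of $\mu$ in the new MDP is $(1-\varepsilon)Q_{\mu^\varepsilon}(s,a)+\frac\varepsilon m\sum_bQ_{\mu^\varepsilon}(s,b)$. One evaluation of $\mu^\varepsilon$ therefore gives it up to an error $\delta$.

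Let $\sigma$ attain the maximum in the original optimality equation, and let
\[
g(s,a)=J^*+h^*(s)-r(s,a)-\sum_{s'}\P(s'|s,a)h^*(s').
\]
Then $0\le g\le H$ and $g(s,\sigma(s))=0$. As in Lemma~\ref{lem:basic}(a), $J^*-J_{\sigma^\varepsilon}=x_{\sigma^\varepsilon}\cdot g\le\varepsilon H\le\eta\delta$. Now apply Theorem~\ref{thm:main} to the new MDP.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:td}]
Let $\delta=\overline\delta_0+4C/\sqrt\tau$. By Markov's inequality, one run of the critic has error at most $\delta$ with probability at least $3/4$. Implement each evaluation as the coordinatewise median of $k=\lceil8\ln(N/\beta)\rceil$ fresh runs. By Hoeffding's inequality, conditionally on the past, more than half of them have error at most $\delta$, except with probability $e^{-k/8}\le\beta/N$. In that case the median also has error at most $\delta$. Stop the algorithm after $N$ evaluations if it has not stopped already. A union bound and Theorem~\ref{thm:main} give the result.
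\end{proof}

\end{document}
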